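\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Prob}[1]{\mathbf{P}\left[#1\right]}
\newcommand{\Ex}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\N}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Short Proof That Selecting a Training Subset\\ Improves Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Nowak, Rigollet, Zhang and Zhu proved that a teacher who knows the mean of
a Gaussian can pick $k$ out of $n$ iid items whose average has about
$n^{-k+1/2}$ times the error of the full average. We prove this theorem from
two terms of inclusion--exclusion and independent repetition, with no variance
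calculation and no counting of overlapping subsets. We also reduce their
companion theorem on the 1D large margin classifier to one linear change of
variables, which removes the logarithmic factor from its bound.
\end{abstract}

\section{Introduction}

A learner estimates the mean $\theta^*$ of a Gaussian by averaging whatever it
is shown. A teacher knows $\theta^*$, holds $n$ iid items, and may show any $k$
of them. How much can she help? Ma et al.~\cite{ma} showed that she brings the
error down from about $n^{-1/2}$ to about $n^{-k}$, an effect they named
\emph{super teaching}.

The exponent is easy to guess. For $k=2$ the teacher chooses among roughly
$n^2/2$ midpoints. If these were independent, the best would lie within about
$n^{-2}$ of $\theta^*$. But they share items, and the difficulty of the theorem
lies in this dependence. The proofs in~\cite{ma,bb} take a window around
$\theta^*$ wide enough to contain \emph{many} subset averages, and bound the
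variance of their number. This requires sorting pairs of subsets by the size of
their overlap, counting the pairs of each kind, and estimating their
covariances.

We take a window so narrow that it contains \emph{less than one} subset average
in expectation. At that scale a single crude bound suffices for every pair of
subsets, overlapping or not. It uses only that each of the two has an item
which the other lacks. The window is then hit with a probability bounded below
independently of the sample size, and cutting the sample into a fixed number of
blocks gives the teacher as many independent attempts as she needs.

Section~\ref{sec:gauss} proves the main theorem of~\cite{ma} in this way.
Section~\ref{sec:margin}, which is independent of it, proves their second super
teaching theorem. Both sections are self-contained.

\section{Definition of Super Teaching}
\label{sec:def}

We use the setting of~\cite{ma}. A learner maps a training set $T$ to an
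estimate $\hat\theta_T$ of a real parameter $\theta^*$, at risk
$R(\hat\theta_T)=|\hat\theta_T-\theta^*|$. A teacher $B$ knows both the learner
and $\theta^*$. She receives an iid sample $S$ of size $n$ and passes on a
subset $B(S)\subseteq S$.

\begin{definition}[\cite{ma}]
The teacher $B$ is a \emph{super teacher} with \emph{ratio} $c_n\le1$ if, for
each $\delta\in(0,1)$ and all sufficiently large $n$,
\[
\Prob{R(\hat\theta_{B(S)})\le c_n\,R(\hat\theta_S)}>1-\delta .
\]
The ratio may depend on $\delta$.
\end{definition}

\section{Analysis of Super Teaching for the Gaussian Mean}
\label{sec:gauss}

Let $S=\{x_1,\dots,x_n\}$ be drawn iid from $\N(\theta^*,1)$. The learner is
the maximum likelihood estimator, so $\hat\theta_T$ is the average of $T$. For
a fixed $k\ge1$, the teacher $B_k$ selects a $k$-item subset of least risk.

\begin{theorem}
\label{thm:main}
For every $k\ge1$ and $\delta\in(0,1)$ there is $C=C(k,\delta)$ such that, for
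all sufficiently large $n$,
\begin{equation}
\label{eq:main}
\Prob{R(\hat\theta_{B_k(S)})\le C\,n^{-k+\frac12}\,R(\hat\theta_S)}>1-\delta .
\end{equation}
In particular, for every $\epsilon\in(0,\frac{2k-1}{4})$, $B_k$ is a super
teacher with ratio
$c_n=\frac{k^{k-\epsilon}}{\sqrt k}\,n^{-k+\frac12+2\epsilon}$.
\end{theorem}

The last sentence is Theorem~1 of~\cite{ma}. By translation we may assume
$\theta^*=0$. Below, $Z$ is a standard normal variable. Its density is at most
$\frac12$ everywhere and at least $\frac15$ on $[-1,1]$. The risk of the whole
sample is distributed as $|Z|/\sqrt n$, so
\begin{equation}
\label{eq:whole}
\Prob{R(\hat\theta_S)\le t}\le t\sqrt n\qquad(t>0).
\end{equation}
To bound the teacher's risk, we first consider a single block of $m$ items.

\begin{lemma}
\label{lem:block}
Let $m\ge k$ and $M=\binom mk$. With probability at least $\frac1{5\sqrt k}$,
some $k$ of the items $x_1,\dots,x_m$ have their sum in
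$[-\frac1M,\frac1M]$.
\end{lemma}

\begin{proof}
For each $k$-subset $I$ of $\{1,\dots,m\}$, let $E_I$ be the event
$|\sum_{i\in I}x_i|\le\frac1M$. These $M$ events have the same probability
\[
p=\Prob{|Z|\le\frac1{M\sqrt k}}\ge\frac2{5M\sqrt k}.
\]
If $I\ne J$, pick $j\in J\setminus I$ and condition on all items except $x_j$.
This decides $E_I$, while $E_J$ requires $x_j$ to fall in a given interval of
length $\frac2M$, which has probability at most $\frac1M$. Hence
$\Prob{E_I\cap E_J}\le\frac pM$. By the first two terms of inclusion--exclusion
(Bonferroni's inequality),
\[
\Prob{\bigcup_I E_I}\ \ge\ Mp-\binom M2\frac pM\ \ge\ \frac{Mp}2\ \ge\
\frac1{5\sqrt k}.\qedhere
\]
\end{proof}

Repeating the attempt on disjoint blocks finishes the argument.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Choose an integer $r=r(k,\delta)$ with $(1-\frac1{5\sqrt k})^r<\frac\delta2$,
and let $n\ge kr$. Take $r$ disjoint blocks of $S$, each of size
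$m=\lfloor n/r\rfloor\ge\frac n{2r}$. The blocks are independent, so with
probability greater than $1-\frac\delta2$ the event of Lemma~\ref{lem:block}
occurs in at least one of them. Since $\binom mk\ge(m/k)^k$, we then have
\begin{equation}
\label{eq:risk}
R(\hat\theta_{B_k(S)})\le\binom mk^{-1}\le\Big(\frac{2kr}n\Big)^k .
\end{equation}
By~\eqref{eq:whole}, $R(\hat\theta_S)>\frac\delta{2\sqrt n}$ with probability
at least $1-\frac\delta2$. A union bound gives~\eqref{eq:main} with
$C=2(2kr)^k/\delta$. Finally, $0<\epsilon<\frac{2k-1}4$ implies
$Cn^{-k+\frac12}\le c_n\le1$ for all large $n$.
\end{proof}

\begin{remark}
Ma et al.\ also prove a two-sided estimate: for $\epsilon\in(0,k)$, with
probability tending to one,
\[
\tfrac1{\sqrt k}\big(\tfrac kn\big)^{k+\epsilon}
<R(\hat\theta_{B_k(S)})<
\tfrac1{\sqrt k}\big(\tfrac kn\big)^{k-\epsilon}.
\]
The upper bound follows from~\eqref{eq:risk}, as $\delta$ is arbitrary. The
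lower bound is a union bound, as in their paper: applying~\eqref{eq:whole} to
each $k$-subset gives $\mathbf P[R(\hat\theta_{B_k(S)})\le t]\le n^kt\sqrt k$,
which is $O(n^{-\epsilon})$ at the left endpoint.
\end{remark}

\section{Analysis of Super Teaching for the 1D Large Margin Classifier}
\label{sec:margin}

Now let the $x_i$ be uniform on $[-1,1]$, with label $y_i=+1$ if
$x_i\ge\theta^*=0$ and $y_i=-1$ otherwise. The learner returns the midpoint of
the largest negative item and the smallest positive item. If only one label is
present it returns an endpoint of $[-1,1]$, at risk $1$. The most symmetric
teacher $B_{ms}$ selects the oppositely labeled pair whose midpoint is closest
to $0$, or a single item if there is no such pair.

\begin{theorem}
\label{thm:margin}
For every $\delta\in(0,1)$ and $n\ge4/\delta$,
\[
\Prob{R(\hat\theta_{B_{ms}(S)})\le\frac4{n\delta}\,R(\hat\theta_S)}>1-\delta .
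\]
\end{theorem}

This implies the main result of~\cite[Section~4]{ma}, which has the larger
ratio $\frac{32}{n\delta}\ln\frac6\delta$. We will fold the sample about $0$,
so that both risks are controlled by gaps between neighboring points. The
following lemma compares such gaps.

\begin{lemma}
\label{lem:gaps}
Let $g=(g_0,\dots,g_{n-1})$ be uniform on the simplex
$\Delta=\{g\in(0,\infty)^n:\sum_ig_i<1\}$, where $n\ge2$. For every $c>0$ and
$K\subseteq\{2,\dots,n-1\}$,
\[
\Prob{g_i>cg_1\text{ for all }i\in K}=\frac1{1+c|K|}.
\]
\end{lemma}

\begin{proof}
Replace $g_i$ by $g_i-cg_1$ for each $i\in K$, and $g_1$ by $(1+c|K|)g_1$. This
linear map is triangular, with determinant $1+c|K|$, and it preserves
$\sum_ig_i$. The event in question is therefore exactly the preimage of
$\Delta$, whose volume is $\mathrm{vol}(\Delta)/(1+c|K|)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:margin}}]
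Renumber the items so that $0<|x_1|<\dots<|x_n|<1$, which is possible almost
surely. Put $g_0=|x_1|$ and $g_i=|x_{i+1}|-|x_i|$ for $1\le i<n$. The sorted
absolute values are uniform on $\{0<u_1<\dots<u_n<1\}$, so their linear image
$g$ is uniform on $\Delta$. By symmetry the labels are iid fair signs,
independent of $g$. Thus
\[
K=\{i:2\le i\le n-1,\ y_i\ne y_{i+1}\}
\]
is independent of $g$, and $|K|\sim\mathrm{Bin}(n-2,\frac12)$.

The innermost pair of $S$, if it exists, consists of $x_1$ and a later item of
opposite sign. The teacher can use the pair $x_i,x_{i+1}$ for any $i\in K$.
Hence in all cases
\begin{equation}
\label{eq:gaps}
R(\hat\theta_S)\ge\frac{g_1}2,\qquad
R(\hat\theta_{B_{ms}(S)})\le\frac{g_i}2\quad\text{for all }i\in K .
\end{equation}
Let $c=\frac4{n\delta}\le1$. By~\eqref{eq:gaps} and Lemma~\ref{lem:gaps},
applied conditionally on $K$,
\begin{align*}
\Prob{R(\hat\theta_{B_{ms}(S)})>cR(\hat\theta_S)}
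&\le\Ex{\frac1{1+c|K|}}
\le\frac1c\,\Ex{\frac1{1+|K|}}
=\frac1c\int_0^1\Ex{s^{|K|}}ds\\
&=\frac1c\int_0^1\Big(\frac{1+s}2\Big)^{n-2}ds
<\frac2{c(n-1)}\le\delta.\qedhere
\end{align*}
\end{proof}

\begin{remark}
The $n^{-2}$ bound on the teacher's risk also follows from~\eqref{eq:gaps}. The
part of $\Delta$ where $g_i>2t$ for all $i\in K$ is either empty or a translate
of $(1-2t|K|)\Delta$. Using $e^{-x}\le1-x/2$ on $[0,1]$, we get for
$0<t\le\frac1{2n}$
\[
\Prob{R(\hat\theta_{B_{ms}(S)})>t}\le\Ex{e^{-2tn|K|}}
=\Big(\frac{1+e^{-2tn}}2\Big)^{n-2}\le e^{-tn(n-2)/2}.
\]
At the value $t=\frac{16}{n^2}\ln\frac3\delta$ used in~\cite{ma}, this is less
than $\delta$ whenever $n\ge32\ln\frac3\delta$.
\end{remark}

\section{Related Work}
\label{sec:related}

Three lines of work bear on these proofs. The first is super teaching itself.
For the Gaussian mean, Ma et al.~\cite{ma} use the second moment method,
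supported by a lemma counting overlapping pairs of subsets and by an estimate
of the bivariate normal density. For the classifier, they compute the exact law
of $R(\hat\theta_S)$ and analyze the teacher through a coupon collector
argument. Barak-Pelleg, Berend and Kontorovich~\cite{bbk}, as reported
in~\cite{bb}, extended the result on means to symmetric unimodal laws of
bounded support and $k=o(n^{1/4})$. Barak-Pelleg and Berend~\cite{bb} cover
every density bounded below near its mean, and $k=o(n^{1/3})$. They reduce to
the uniform law by rejection sampling, and then again expand a variance over
all overlap sizes. That expansion is the step our proof removes. Dropping the
factor $n^{2\epsilon}$ in~\eqref{eq:main} is a lesser matter, since the earlier
variance bounds can be tuned to do the same.

The second line is the random subset sum problem. Lueker's
theorem~\cite{lueker} and its elementary proof by da Cunha et
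al.~\cite{dacunha} place no restriction on the size of the subset. Natale et
al.~\cite{natale} treat subsets of a fixed size, by a second moment argument
with three ranges of overlap. Two of our ingredients are already in this
literature. Amplification of a constant success probability is used
in~\cite{becchetti,natale}. Pair bounds like the one in Lemma~\ref{lem:block}
occur inside the second moment calculations of~\cite{bb,natale}, where they are
weighted by the frequency of the overlaps. Our observation is that, for fixed
$k$ and a narrow enough window, the pair bound alone is sufficient.

The third line supplies the tools. We borrow the use of Bonferroni's
inequality, at a scale where less than one hit is expected, from the textbook
analyses~\cite{ab} of the hashing arguments of Goldwasser and Sipser~\cite{gs}
and of Valiant and Vazirani~\cite{vv}. Conditioning on all items but one takes
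the place of pairwise independence there. The description of uniform gaps by a
simplex is classical, and Lemma~\ref{lem:gaps} also follows from their standard
representation by exponential variables; see Pyke~\cite{pyke}.

\section{Discussion and Conclusion}
\label{sec:conclusion}

We have proved both super teaching theorems of~\cite{ma} at full strength. The
Gaussian theorem needs only inclusion--exclusion on one block, followed by
repetition. The large margin theorem needs only a comparison of gaps in the
folded sample.

The short Gaussian proof has a price. It ignores subsets that meet more than
one block, and so loses a factor exponential in $k$ in the constant. This does
not matter for fixed $k$, which is the setting of~\cite{ma}, but it means that
we do not recover the bound of~\cite{bb} for growing $k$. We do not know
whether that bound has an equally short proof.

\begin{thebibliography}{11}

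\bibitem{ab}
S.~Arora and B.~Barak.
\newblock {\em Computational Complexity: A Modern Approach}.
\newblock Cambridge University Press, 2009.

\bibitem{bb}
D.~Barak-Pelleg and D.~Berend.
\newblock Power and limits of subset selection in statistical estimation.
\newblock arXiv:2607.03391, 2026.

\bibitem{bbk}
D.~Barak-Pelleg, D.~Berend, and A.~Kontorovich.
\newblock Super-teaching in machine learning.
\newblock In {\em International Symposium on Cyber Security, Cryptology, and
Machine Learning}, pages 335--342. Springer, 2024.

\bibitem{becchetti}
L.~Becchetti, A.~da~Cunha, A.~Clementi, F.~d'Amore, H.~Lesfari, E.~Natale, and
L.~Trevisan.
\newblock On the multidimensional random subset sum problem.
\newblock arXiv:2207.13944, 2022.

\bibitem{dacunha}
A.~da~Cunha, F.~d'Amore, F.~Giroire, H.~Lesfari, E.~Natale, and L.~Viennot.
\newblock Revisiting the random subset sum problem.
\newblock arXiv:2204.13929, 2022.

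\bibitem{gs}
S.~Goldwasser and M.~Sipser.
\newblock Private coins versus public coins in interactive proof systems.
\newblock In {\em STOC}, 1986.

\bibitem{lueker}
G.~S. Lueker.
\newblock Exponentially small bounds on the expected optimum of the partition
and subset sum problems.
\newblock {\em Random Structures and Algorithms}, 12:51--62, 1998.

\bibitem{ma}
Y.~Ma, R.~Nowak, P.~Rigollet, X.~Zhang, and X.~Zhu.
\newblock Teacher improves learning by selecting a training subset.
\newblock In {\em AISTATS}, pages 1366--1375, 2018. arXiv:1802.08946.

\bibitem{natale}
E.~Natale, D.~Ferr\'e, G.~Giambartolomei, F.~Giroire, and F.~Mallmann-Trenn.
\newblock On the sparsity of the strong lottery ticket hypothesis.
\newblock arXiv:2410.14754, 2024.

\bibitem{pyke}
R.~Pyke.
\newblock Spacings.
\newblock {\em Journal of the Royal Statistical Society, Series B},
27(3):395--449, 1965.

\bibitem{vv}
L.~G. Valiant and V.~V. Vazirani.
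\newblock {NP} is as easy as detecting unique solutions.
\newblock {\em Theoretical Computer Science}, 47:85--93, 1986.

\end{thebibliography}

\end{document}
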